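# A Diagonal Running Sum Shows That 2-D SSM Kernels Can Have Full Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about a spatial layer is whether a fixed number of parameters can generate kernels that are far from separable. Baron, Zimerman and Wolf answered it for the 2-D State Space Model (SSM) by showing that its eight scalars can produce a full-rank kernel. Their proof constructs a Pascal matrix and verifies its triangular shape by induction. We give a simpler proof. When the two states only pass their values to each other, the layer becomes $y_{i,j}=u_{i,j}+y_{i-1,j-1}$, whose kernel is the identity matrix. The same example shows that almost every choice of parameters gives full rank, also under the normalization and parameter limits used in practice.

## 1 Introduction

Global convolution layers generate large kernels from few parameters, so it matters which kernels they can reach. For images, a convenient measure is the rank of the kernel, which counts the separable filters needed to represent it. Two SSM-based designs lie at opposite ends of this scale: (i) S4ND [5], in its factored form, multiplies one filter per axis and has rank at most one, whereas (ii) the 2-D SSM [1] couples the axes and can reach full rank.

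The second statement is the main theorem of [1] (Theorem 4.1, restated as Theorem C.1). The aim of this note is to prove it with a kernel whose rank needs no analysis.

**Our main contribution** is the observation that one channel of the layer can compute a running sum along the diagonals of the image. The resulting proof has three features: (i) It consists of one substitution and the unrolling of a one-term recurrence, and relies on no outside result. (ii) A single choice of parameters serves all grids, square or rectangular. (iii) Only four parameters are nonzero, which is the smallest possible number.

## 2 Background and Notations

**Roesser's model.** The layer is based on the recurrence of Roesser [6]. It maps an input $u$ to an output $y$ through a horizontal state $x^h$ and a vertical state $x^v$:

$$
\begin{aligned}
x^h_{i,j}&=A_1x^h_{i,j-1}+A_2x^v_{i,j-1}+B_1u_{i,j},\\
x^v_{i,j}&=A_3x^h_{i-1,j}+A_4x^v_{i-1,j}+B_2u_{i,j},\\
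y_{i,j}&=C_1x^h_{i,j}+C_2x^v_{i,j}.
\end{aligned}\tag{1}
$$

All signals vanish when an index is negative. This is the indexing under which the theorem is proved in [1, Appendix C]. Elsewhere, that paper also writes the rule with the axes exchanged, which only transposes the kernel, and with a delayed input, which we treat in Appendix B.2.

### 2.1 Notation

We keep the symbols of [1]. The grid is $0\le i<L_1$, $0\le j<L_2$.

**Kernel notation.** Since Eq. 1 is linear and shift-invariant, it is a convolution:

$$
y_{i,j}=\sum_{s=0}^{i}\sum_{t=0}^{j}K_{s,t}\,u_{i-s,j-t}.\tag{2}
$$

The $L_1\times L_2$ matrix $K$ is the response to the impulse $e$, which equals $1$ at $(0,0)$ and $0$ elsewhere. It has *full rank* if its rank is $\min(L_1,L_2)$.

### 2.2 Other related work

**The Pascal construction.** The closest argument, and the simplest earlier one that we know, is the original proof [1, Appendix C]. It takes $A_1=A_2=A_3=B_1=C_1=1$ and sets the other parameters to zero, which gives

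$$
y_{i,j}=u_{i,j}+y_{i-1,j-1}+y_{i,j-1}.\tag{3}
$$

The kernel is $K_{i,j}=\binom ji$. An induction over diagonals is invoked for two claims: that $K$ is triangular, and that its diagonal entries are nonzero. We keep the strategy of specializing the parameters and change one value, $A_1$, to zero. This deletes the last term of Eq. 3, and with it every off-diagonal entry.

**Later layers.** Chimera [2, Theorem 3.6] inherits full rank because it contains the 2-D SSM. For the Hyena N-D layer, Zimerman and Wolf [7, Theorem 5.2] certify high rank with the identity tensor, so the choice of the identity as a target is not new. They realize it by a feed-forward network whose width grows with the grid, whereas here it comes from a fixed recurrence.

**Recursive filters.** The diagonal running sum, with transfer function $1/(1-z_1z_2)$, is an elementary filter, and we claim no novelty for it.

## 3 Method

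We switch off the two transitions from a state to itself and keep the two transitions between the states:

$$
\begin{bmatrix}A_1&A_2\\A_3&A_4\end{bmatrix}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B_1=C_1=1,\qquad B_2=C_2=0.\tag{4}
$$

An impulse then has only one route through the grid:

$$
x^h_{0,0}\to x^v_{1,0}\to x^h_{1,1}\to x^v_{2,1}\to x^h_{2,2}\to\cdots
$$

The output reads $x^h$ alone, so it sees the impulse exactly on the main diagonal.

## 4 Model Analysis

We first compare the layer with S4ND, and then turn to the versions used for training.

### 4.1 Expressiveness

**Rank as the criterion.** Following [1], which draws on [4], we measure expressiveness by rank. The gap between the two layers is given by the next two theorems, both due to [1].

**Theorem 4.1.** *There is a choice of the eight parameters in Eq. 1 for which the kernel has full rank on every grid.*

**Theorem 4.2.** *An S4ND kernel has rank at most one.*

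**Assumptions.** As in [1], each layer has a single channel and scalar states, and the skip connection is left out.

Theorem 4.1 is proved in Appendix A. Theorem 4.2 holds for the reason given in [1]: the S4ND kernel is by definition an outer product $k_1\otimes\cdots\otimes k_M$ of one vector per axis, so its rank is one unless it is zero.

### 4.2 The Stable Parameterization

The trained layer differs from Eq. 1 in three ways [1, Sec. 3.2]: (i) A sigmoid confines each $A_k$ to $(0,1)$. (ii) Normalization halves each transition. (iii) Relaxation omits the halving, and doubles the output weights, in the first row and column of the kernel.

Both Eq. 4 and the Pascal construction use the values $0$ and $1$, which a sigmoid does not attain. The following complement shows that this does not affect the conclusion. It is proved in Appendix B.1 and is not needed for Theorem 4.1.

**Corollary 4.3.** *For the plain, normalized and relaxed kernels, Lebesgue-almost every parameter vector in $\mathbb R^8$ gives full rank on all grids simultaneously. In particular, such vectors exist in $(0,1)^8$.*

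## 5 Limitations

The original proof is already short, and our simplification comes from a better example rather than a new technique. The results concern the exact rank of a kernel with one scan direction. The identity kernel is perfectly conditioned, but Corollary 4.3 gives no lower bound on singular values and says nothing about which parameters training selects.

## 6 Conclusions

The 2-D SSM expresses full-rank kernels because it expresses the identity matrix. The cross-axis transitions $A_2$ and $A_3$ account for this: they suffice without $A_1$ and $A_4$, and if either vanishes the rank is at most two (Appendix C). It would be interesting to measure how much of the available rank trained layers use.

## A Expressiveness

**Theorem 4.1 (restated).** *One channel of the 2-D SSM can produce a kernel of rank $\min(L_1,L_2)$ for all $L_1,L_2$.*

*Proof.* Take $A_2=A_3=B_1=C_1=1$ and let the other four parameters be zero. Then Eq. 1 reads $y_{i,j}=x^h_{i,j}=u_{i,j}+x^v_{i,j-1}$ and $x^v_{i,j}=y_{i-1,j}$. Hence

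$$
y_{i,j}=u_{i,j}+y_{i-1,j-1}=\sum_{t=0}^{\min(i,j)}u_{i-t,j-t}.
$$

By Eq. 2, $K$ is the $L_1\times L_2$ identity matrix, which has rank $\min(L_1,L_2)$. ∎

## B Model Extension

### B.1 Normalized and relaxed kernels

*Proof of Corollary 4.3.* All three kernels have the form

$$
\begin{aligned}
k^h_{i,j}&=p_{i,j}\,(A_1k^h_{i,j-1}+A_2k^v_{i,j-1})+B_1e_{i,j},\\
k^v_{i,j}&=q_{i,j}\,(A_3k^h_{i-1,j}+A_4k^v_{i-1,j})+B_2e_{i,j},\\
K_{i,j}&=r_{i,j}\,(C_1k^h_{i,j}+C_2k^v_{i,j}),
\end{aligned}
$$

where the weights $p_{i,j},q_{i,j},r_{i,j}$ are positive and independent of the parameters. Fix any such weights. The determinant $P_n$ of the leading $n\times n$ block of $K$ is a polynomial in the eight parameters.

At the parameters of Eq. 4, we have $k^h=e$ on the first row and column, and

$$
k^h_{i,j}=p_{i,j}\,q_{i,j-1}\,k^h_{i-1,j-1}\qquad(i,j\ge1).
$$

Thus $K$ is diagonal with positive diagonal entries, and no $P_n$ is the zero polynomial.

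The zero set of a nonzero real polynomial on $\mathbb R^d$ has Lebesgue measure zero (a standard consequence of Fubini's theorem, see [3]). A countable union of null sets is null, so almost every parameter vector has $P_n\neq0$ for all $n$. Taking $n=\min(L_1,L_2)$ gives full rank on each grid. ∎

**Complex parameters.** The complex layer of [1] keeps the real part of the output. Its kernel entries are therefore real polynomials in the sixteen real and imaginary parts of the parameters, and the same proof applies in $\mathbb R^{16}$.

### B.2 Delayed input

In [1, Eq. 2], the input terms of our Eq. 1 are replaced by $B_1u_{i,j-1}$ and $B_2u_{i-1,j}$. Then $K_{0,0}=0$ for all parameters, so the $1\times1$ grid must be excluded. Full rank is attained on every other grid.

To see this, keep the transitions of Eq. 4 and take $B_1=B_2=C_1=C_2=1$. The impulse follows two routes:

$$
x^h_{0,1}\to x^v_{1,1}\to x^h_{1,2}\to\cdots,\qquad x^v_{1,0}\to x^h_{1,1}\to x^v_{2,1}\to\cdots.
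$$

Hence $K$ is tridiagonal, with main diagonal $(0,2,2,\dots)$ and ones on the two adjacent diagonals. Its leading minors satisfy $d_1=0$, $d_2=-1$ and $d_n=2d_{n-1}-d_{n-2}$, so $d_n=1-n\ne0$ for $n\ge2$. Grids with a single row or column are covered by $K_{0,1}=K_{1,0}=1$.

## C Justifying the Choice of Parameters

**Proposition C.1.** *If $A_2A_3=0$, the kernel of Eq. 1 has rank at most two. Consequently, a kernel of rank at least three requires at least four nonzero parameters.*

*Proof.* Apply the impulse $e$, and let $h_i$, $v_i$ and $K_i$ denote row $i$ of $x^h$, $x^v$ and $K$. Define a linear map $T$ by $(Tv)_j=\sum_{0\le s<j}A_1^{\,j-1-s}v_s$, with $0^0=1$. Rows $i\ge1$ receive no input, so Eq. 1 gives

$$
h_i=A_2Tv_i,\qquad v_{i+1}=(A_4I+A_2A_3T)\,v_i,\qquad K_i=(C_2I+C_1A_2T)\,v_i.
$$

If $A_2A_3=0$, then $K_{i+1}=A_4K_i$ for $i\ge1$, so the first two rows span the row space.

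Rank at least three therefore forces $A_2\neq0$ and $A_3\neq0$. A nonzero kernel also needs one of $B_1,B_2$ and one of $C_1,C_2$ to be nonzero, which makes four parameters in all. ∎
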